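\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sub}{\mathrm{SubOpt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ind}{\mathbf{1}}
\let\hat\widehat
\let\tilde\widetilde

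\title{\huge Can Pessimistic Value Iteration\\ Be Improved for Offline RL?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax limit of offline reinforcement learning (RL) in linear Markov decision processes (MDPs) when the dataset is only assumed to comply with the MDP. For dimension $d$ and horizon $H$, Jin, Yang, and Wang showed that the suboptimality of pessimistic value iteration (PEVI) is at most $\tilde O(dH)$ times the uncertainty along the optimal trajectory, and that a constant multiple is unavoidable. Later works reached $\tilde O(\sqrt d H)$ in related settings, and the remaining $\sqrt d$ has been regarded as a loss from a covering argument.

We prove that this factor is information-theoretic. With $A$ actions, every algorithm that returns a Markov policy incurs the multiple $\tilde\Omega(H\sqrt{d\cdot\min\{d,\log A\}})$, and PEVI attains it. In particular, the original $dH$ cannot be improved for large action spaces. In contrast, the optimal multiple is $\tilde\Theta(\sqrt dH)$ for policies that remember their initial state. Hence, although the environment is Markov, learning a Markov policy from adaptively collected data can require $\tilde\Omega(d)$ times more coverage. The lower bound rests on a notion of spurious coverage, which the experimenter places on states that several initial states share.
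\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) learns a policy from data that someone else has collected. Its theory faces two difficulties: (i) the data may cover only part of the environment, and (ii) the experimenter may have adapted its behavior to earlier outcomes. For the linear Markov decision process (MDP), \citet{jin2021} handled both with pessimistic value iteration (PEVI). Assuming only that the data comply with the MDP, PEVI returns one Markov policy $\hat\pi$ such that, for every initial state $x$,
\begin{equation}\label{eq:intro}
\sub(\hat\pi;x)\le \tilde O(dH)\cdot U(x),\qquad
U(x)=\sum_{h=1}^H\EE_{\pi^*}\bigl[\|\phi(s_h,a_h)\|_{\Lambda_h^{-1}}\,\big|\,s_1=x\bigr].
\end{equation}
Here $\phi$ is the $d$-dimensional feature map, $\Lambda_h$ is the regularized Gram matrix of the data at step $h$, and $\pi^*$ is an optimal policy. They also proved that the expected ratio $\sub/U$ of any algorithm is at least a constant in the worst case. This leaves a gap of $dH$ in the minimax optimality of pessimism.

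The subsequent literature points to $\sqrt dH$ as the answer. Lower bounds of order $\sqrt d$ are known. They are matched when the initial state is given to the algorithm \citep{zanette2021}, and when the trajectories are independent and cover all directions \citep{xiong2023}. The extra $\sqrt d$ in Equation \eqref{eq:intro} comes from a union bound over the $d^2$ entries of $\Lambda_{h+1}$, which looks like a weakness of the algorithm or of its analysis. This leads to the following question:
\begin{center}
{\it Under compliance alone, can any algorithm improve the guarantee of PEVI?}
\end{center}

We show that the answer is no. Let $A$ be the number of actions and $\ell=\min\{d,\log A\}$. Our contribution is threefold:
\begin{enumerate}[(i)]
\item Our main result is that the ratio $\sub/U$ of every algorithm that returns a Markov policy is $\Omega(H\sqrt{d\ell/\log d})$ in the worst case. For $A\ge e^d$, this matches Equation \eqref{eq:intro} up to logarithmic factors. The bound holds at every level of suboptimality, and even when the data come from a fixed logging algorithm known to the learner.
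\item To show that the lower bound is sharp for every $A$, we verify that PEVI is valid with the penalty multiplier $\tilde O(H\sqrt{d\ell})$. Thus PEVI is minimax optimal in $d$, $A$, and $H$ simultaneously.
\item We deduce a polynomial separation between Markov policies and policies that remember their initial state. For the latter, the minimax ratio is $\tilde\Theta(\sqrt dH)$.
\end{enumerate}

\subsection{Related Works}

The linear MDP is due to \citet{yang2019} and \citet{jin2020}. The criterion that we study is that of \citet[Theorem 4.7]{jin2021}. The closest later work is \citet{zanette2021}, whose actor-critic method allows adaptively collected data, has the multiplier $\sqrt d$, and comes with a matching lower bound. That method takes the initial state as an input. Bellman-consistent pessimism \citep{xie2021} is likewise tailored to an initial state. Our lower bound shows that this input is necessary for the multiplier $\sqrt d$. \citet{yin2022} and \citet{xiong2023} obtain $\sqrt d$ with value iteration, along with variance-dependent refinements, for independent trajectories with uniform coverage. \citet{xiao2021} and \citet{li2022} study the optimality of pessimism in bandits. To our knowledge, no earlier lower bound on $\sub/U$ grows faster than $\sqrt d$.

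Adaptive designs are known to be costly in linear regression \citep{lattimore2023,lin2023}, and adaptive action sets in linear bandits \citep{tjin2026}. These are one-step effects, for which a confidence radius of order $\sqrt d$ suffices \citep{abbasi2011}. The effect identified here needs two decision steps. \citet{ghosh2022} show that history-dependent policies help in Bayesian offline RL, because they keep learning during deployment. In our separation, the better policy uses only its initial state. The mechanism is closer to that of robust MDPs with nonrectangular uncertainty sets, where the best policy may depend on the initial distribution \citep{wiesemann2013}.

The upper bound in (ii) combines known tools: the method of mixtures \citep{abbasi2011}, PAC-Bayesian chaining \citep{audibert2007}, and the sampling argument behind margin bounds \citep{schapire1998}. Gaussian perturbations have been used as algorithmic substitutes for elliptical bonuses and penalties \citep{ishfaq2021,nguyen2023}. We use them only in the analysis.

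\section{Preliminaries}

We first fix the model and the performance metric, and then the data collecting process. Throughout, $c,C,d_0>0$ are absolute constants, $\|v\|_\Lambda^2=v^\top\Lambda v$, and $\odot$ is the entrywise product.

\subsection{Linear MDP and Performance Metric}

An episodic MDP has a state space $\cS$, an action space $\cA$ with $|\cA|=A\ge2$, and a horizon $H$. At step $h$, the pair $(s_h,a_h)$ determines the joint law of the reward $r_h\in[0,1]$ and the next state $s_{h+1}$. A Markov policy $\pi$ draws $a_h$ from $\pi_h(\cdot\,|\,s_h)$. We write $V_h^\pi$ and $V_h^*$ for its value function and the optimal one, and set
\[
\sub(\pi;x)=V_1^*(x)-V_1^\pi(x),\qquad (\BB_hV)(x,a)=\EE[r_h+V(s_{h+1})\,|\,s_h=x,a_h=a].
\]

\begin{definition}[Linear MDP]\label{def:linear}
Let $\phi:\cS\times\cA\to\RR^d$ be known, with $\|\phi\|\le1$. The MDP is linear if, at each step $h$, the next state has law $\phi(x,a)^\top\mu_h$ and the reward has mean $\phi(x,a)^\top\theta_h$. Here $\|\theta_h\|\le\sqrt d$, and $\mu_h$ is a vector of $d$ signed measures whose total variations satisfy $\|\,|\mu_h|(\cS)\|\le\sqrt d$.
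\end{definition}

For every $V:\cS\to[0,H]$, it follows that
\begin{equation}\label{eq:weights}
\BB_hV=\phi^\top w_h(V),\qquad\text{where}\quad w_h(V)=\theta_h+\textstyle\int V\,d\mu_h,\quad\|w_h(V)\|\le2H\sqrt d.
\end{equation}
This is the usual normalization (see, e.g., \citealp{wagenmaker2022}). \citet{jin2021} state the stronger condition $\int\|\mu_h(x)\|\,dx\le\sqrt d$, which tabular MDPs generally violate. They use it only to bound $\|w_h(V)\|$, so Equation \eqref{eq:intro} holds under Definition \ref{def:linear}. Theorem \ref{thm:lower} gives a lower bound under each condition.

\subsection{Offline Data Collecting Process}

\begin{definition}[Compliance, \citealp{jin2021}]
A dataset $\cD=\{(x_h^\tau,a_h^\tau,r_h^\tau)\}_{\tau,h=1}^{K,H}$ is compliant if, for all $h$ and $\tau$, the conditional law of $(r_h^\tau,x_{h+1}^\tau)$ given $\{(x_h^j,a_h^j)\}_{j\le\tau}$ and $\{(r_h^j,x_{h+1}^j)\}_{j<\tau}$ is the one that the MDP prescribes at $(x_h^\tau,a_h^\tau)$.
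\end{definition}

Write $\phi_h^\tau=\phi(x_h^\tau,a_h^\tau)$ and
\[
\Lambda_h=I+\sum_{\tau=1}^K\phi_h^\tau(\phi_h^\tau)^\top,\qquad
\hat w_h(V)=\Lambda_h^{-1}\sum_{\tau=1}^K\phi_h^\tau\bigl(r_h^\tau+V(x_{h+1}^\tau)\bigr).
\]
We define $U(x)$ by Equation \eqref{eq:intro}. All our results hold for every choice of the optimal policy in that definition. Since $1=\phi^\top\mu_1(\cS)\le\sqrt d\|\phi\|$ and $\Lambda_1\preceq(K+1)I$, we always have
\begin{equation}\label{eq:Umin}
U(x)\ge\bigl(d(K+1)\bigr)^{-1/2}.
\end{equation}

An algorithm, possibly randomized, maps $(\phi,\cD)$ to a Markov policy. The minimax ratio is
\[
\mathfrak R_{\rm Markov}=\inf_{\texttt{Algo}}\ \sup\ \EE_\cD\biggl[\frac{\sub(\texttt{Algo}(\cD);x)}{U(x)}\biggr].
\]
The supremum is over linear MDPs with the given $(d,A,H)$, compliant processes with $K$ trajectories, and initial states $x$. We define $\mathfrak R_{\rm memory}$ in the same way for algorithms that return a separate Markov policy $\hat\pi^x$ for each initial state $x$. Such a family is a single policy that remembers where it started.

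\section{What Causes the Extra Factor of the Dimension?}

This section explains the two ingredients of the lower bound informally.

\subsection{Spurious Coverage}

Call a second-step state covered if it has a good action whose feature lies in the span of the logged second-step features. A subspace of $\RR^d$ has about $d^2$ degrees of freedom. An experimenter who has seen $n\lesssim d\ell$ first-step transitions can therefore choose a subspace that covers the observed next states and misses most of the other reachable ones. We call this spurious coverage. Two first actions may then look equally good and equally well covered, although only one of them leads to covered states.

Spurious coverage alone does not defeat every algorithm. The true second-step parameter has only $d$ degrees of freedom. A learner who knows the initial state can act at the uncovered states so that no single parameter harms many trajectories.

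\subsection{Illustration via a Special Case: A Shared State}

Suppose that two initial states $x_i$ and $x_j$ both lead, with small probability, to a common state. There the agent must announce signs $b_i$ and $b_j$ with a prescribed product. The data leave two models open. In model $i$, the action is good if and only if $b_i$ equals a known sign $y_i$. In model $j$, it is good if and only if $b_j=y_j$. If the prescribed product is $y_iy_j$, one action serves both models. Otherwise the agent must sacrifice one.

Now let each $x_i$ share such states with many $x_j$. An agent that remembers starting from $x_i$ always sacrifices the other model, and each model then harms only a small fraction of its trajectories. A Markov agent cannot tell which model is the other one. For some $i$, model $i$ harms a constant fraction of its trajectories from $x_i$. In Section \ref{sec:proof}, spurious coverage hides these conflicts from the data, while the optimal trajectory remains well covered.

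\section{Pessimistic Value Iteration is Minimax Optimal}

We state the lower bound in Section \ref{sec:lower}, the matching upper bound in Section \ref{sec:upper}, and the separation in Section \ref{sec:memory}. Recall that $\ell=\min\{d,\log A\}$.

\subsection{Information-Theoretic Lower Bound}\label{sec:lower}

\begin{theorem}[Lower Bound for Markov Policies]\label{thm:lower}
Let $A\ge d\ge d_0$, $H\ge3$, $\varepsilon\in(0,1]$, and $K\ge d^7H^2/\varepsilon^2$. There is a feature map with the following property. For every algorithm, there exist a linear MDP with known deterministic rewards, a compliant process with $K$ trajectories, and an initial state $x$ such that, with probability at least $1/100$,
\[
\sub\bigl(\texttt{Algo}(\cD);x\bigr)\ge\frac{\varepsilon H}{300}
\qquad\text{and}\qquad
U(x)\le C\varepsilon\sqrt{\frac{\log d}{d\ell}}.
\]
If we also require $\int\|\mu_h(x)\|\,dx\le\sqrt d$, the same holds with $\ell$ replaced by $\min\{\sqrt d,\log A\}$.
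\end{theorem}

\begin{proof}
The proof occupies Section \ref{sec:proof}.
\end{proof}

Several features of Theorem \ref{thm:lower} deserve comment.

\vskip4pt
\noindent{\bf All Algorithms:} The theorem places no restriction on the estimator, the penalty, or the computation. In particular, no other uncertainty quantifier improves the general PEVI framework of \citet{jin2021} on this class.

\vskip4pt
\noindent{\bf No Dependence on Regularization or Ties:} On the event in the theorem, every feature used by every optimal policy from $x$ lies in the span of the logged features. The bound on $U(x)$ remains valid if the identity in $\Lambda_h$ is replaced by $\lambda I$ for any $\lambda>0$.

\vskip4pt
\noindent{\bf Data Splitting:} \citet[Section 4.4]{jin2021} obtain the multiplier $\tilde O(\sqrt dH)$ by using a different block of trajectories at each step, with earlier blocks for later steps. Their bound involves the Gram matrices of the blocks. It is uninformative on our dataset, whose informative second-step data come last. Our dataset stays compliant under any fixed reordering of its trajectories, including one that gives each block the data relevant to its step. Hence that bound needs the trajectories to be collected in their listed order, and does not follow from compliance alone.

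\vskip4pt
\noindent{\bf Known Logging Algorithm:} The experimenter in Section \ref{sec:proof} collects the trajectories one after another, and uses knowledge of the MDP, as compliance permits. With random rewards, this knowledge is unnecessary.

\begin{proposition}[Uninformed Experimenter]\label{prop:blind}
Suppose the first reward may be random and correlated with the next state, with a known mean. Then Theorem \ref{thm:lower} holds with a single logging algorithm, which is known to the learner and depends on the MDP only through the data it has logged.
\end{proposition}

\begin{proof}
The proof is in Appendix \ref{app:blind}.
\end{proof}

\subsection{Pessimistic Value Iteration: Matching Upper Bound}\label{sec:upper}

For a multiplier $\beta>0$, PEVI starts from $\hat V_{H+1}=0$ and computes, for $h=H,\dots,1$,
\begin{equation}\label{eq:pevi}
\hat Q_h=\clip_{[0,H-h+1]}\bigl(\phi^\top\hat w_h(\hat V_{h+1})-\beta\|\phi\|_{\Lambda_h^{-1}}\bigr),\qquad\hat V_h=\max_a\hat Q_h(\cdot,a).
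\end{equation}
It returns the greedy policy $\hat\pi$.

\begin{theorem}[Suboptimality of PEVI]\label{thm:upper}
Let $\xi\in(0,1)$, $\zeta=\log(2dHK/\xi)$, and $\beta=CH\zeta^2\sqrt{d\ell}$. For every linear MDP and compliant dataset, with probability at least $1-\xi$, PEVI satisfies $\sub(\hat\pi;x)\le2\beta U(x)$ for all $x\in\cS$.
\end{theorem}

\begin{proof}
The proof is in Appendix \ref{app:upper}.
\end{proof}

\subsection{Minimax Optimality: The Value of Memory}\label{sec:memory}

The next proposition is essentially Theorem 1 of \citet{zanette2021}. We include a proof under our normalization and data assumption, so that both sides of the separation concern the same class.

\begin{proposition}[Policies with Memory]\label{prop:memory}
Let $\zeta'=\log(2dHK\log(2A)/\xi)$. There is an algorithm returning $\{\hat\pi^x\}_{x\in\cS}$ such that, for every linear MDP and compliant dataset, with probability at least $1-\xi$, we have $\sub(\hat\pi^x;x)\le CH\sqrt{d\zeta'}\,U(x)$ for all $x\in\cS$.
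\end{proposition}

\begin{proof}
The proof is in Appendix \ref{app:memory}.
\end{proof}

\begin{corollary}[Minimax Ratios]\label{cor:minimax}
For $d\ge d_0$, $A\ge2$, $H\ge3$, and $K\ge d^7H^2$,
\begin{align*}
cH\sqrt{d\ell/\log d}&\le\mathfrak R_{\rm Markov}\le CH\sqrt{d\ell}\cdot\log^2K,\\
cH\sqrt d&\le\mathfrak R_{\rm memory}\le CH\sqrt{d\log(K\log A)}.
\end{align*}
\end{corollary}

\begin{proof}
The proof is in Appendix \ref{app:cor}.
\end{proof}

For $A=2^d$, the two ratios are $\tilde\Theta(dH)$ and $\tilde\Theta(\sqrt dH)$. Multiplying the Gram matrices by $t$ divides $U$ by $\sqrt t$. To guarantee a given suboptimality, a Markov policy therefore needs $\tilde\Theta(d)$ times more coverage.

\section{Proof of the Lower Bound}\label{sec:proof}

We construct a family of linear MDPs in Section \ref{sec:instance} and the dataset in Section \ref{sec:data}. We then prove Theorem \ref{thm:lower} in Section \ref{sec:finish}.

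\subsection{Construction of the Hard Instances}\label{sec:instance}

Set
\begin{equation}\label{eq:param}
k=\lceil2\log_2d\rceil,\quad T=\Bigl\lfloor\frac d{100k}\Bigr\rfloor,\quad
m=\Bigl\lfloor\min\Bigl\{\frac d{100},\frac{\log_2A}6\Bigr\}\Bigr\rfloor,\quad
n=\Bigl\lfloor\frac{mT}6\Bigr\rfloor,\quad\eta=\frac1{1000K}.
\end{equation}
Since $A\ge d\ge d_0$, we have $n\ge cd\ell/\log d\ge cd$.

\vskip4pt
\noindent{\bf Junctions and Tables:} Let $\mathcal I$ be the union of three disjoint sets $\mathcal I_1,\mathcal I_2,\mathcal I_3$ of size $m$, and let $\kappa(i)$ be the index of the set containing $i$. A \emph{slot} is a pair $\sigma=(\{i,j\},t)$ with $\kappa(i)\ne\kappa(j)$ and $t\in[T]$. We call $i$ and $j$ its endpoints. Let $\Sigma_i$ be the set of the $2mT$ slots with endpoint $i$.

A \emph{junction} is a state $(\omega,\sigma,u)$, where $\omega\in\{0,1\}$ is its \emph{wing}, $\sigma=(\{i,j\},t)$ is a slot, and $u\in\{\pm1\}^k$. Let $\cJ$ be the set of junctions. The actions at this junction are \emph{quit} and the \emph{moves}
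\[
(p,b)\in[k]\times\{\pm1\}^{\mathcal I}\quad\text{with}\quad b_ib_j=-u_p.
\]
Their number is $1+k2^{3m-1}\le1+k\sqrt A/2\le A$.

A \emph{table} is an array $y\in\{\pm1\}^{\mathcal I\times[T]\times[k]}$, with blocks $y_{i,t}\in\{\pm1\}^k$. At the junction above, the move $(p,b)$ \emph{matches} $y$ if $b=y_{\cdot,t,p}$. The junction is \emph{blocked} by $y$ if $u=y_{i,t}\odot y_{j,t}$. In each wing, each slot has exactly one blocked junction. The constraint $b_ib_j=-u_p$ gives two facts.
\begin{enumerate}[(F1)]
\item A junction has a move that matches $y$ if and only if it is not blocked by $y$.
\item At a blocked junction, no move satisfies both $b_i=y_{i,t,p}$ and $b_j=y_{j,t,p}$.
\end{enumerate}

\noindent{\bf Feature Map:} Besides the junctions, there are absorbing states $s_+$ and $s_-$, a survey state $s_*$, probe states $z_i^\omega$, and test states $x_i$, for $i\in\mathcal I$ and $\omega\in\{0,1\}$. A test state has the two actions $\omega\in\{0,1\}$. The absorbing, survey, and probe states have one action. At every state, the unused elements of $\cA$ are copies of one of its actions, and we identify them with that action.

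Take orthonormal vectors $e_+$, $e_-$, $e_*$, $e_i^\omega$, $f_i^\omega$, and $g^\omega_{\kappa,t,p}$, where $\kappa\in[3]$, $t\in[T]$, and $p\in[k]$. For each $(\omega,t,p)$, take a further plane, orthogonal to these vectors and to the other planes, and choose distinct unit vectors $\{o^\omega_{t,p}(b):b\in\{\pm1\}^{\mathcal I}\}$ in it. This uses $3+12m+10kT\le d$ dimensions. Define
\[
\phi(s_\pm)=e_\pm,\qquad\phi(s_*)=e_*,\qquad\phi(z_i^\omega)=e_i^\omega,\qquad\phi(x_i,\omega)=\varepsilon e_i^\omega+(1-\varepsilon)e_-.
\]
At the junction $(\omega,(\{i,j\},t),u)$, quitting has the feature $e_-$, and the move $(p,b)$ has the feature
\begin{gather*}
\frac{e_++e_-}2+\frac14\Bigl(b_i\,\psi^\omega_{\kappa(i),t,p}(b)+b_j\,\psi^\omega_{\kappa(j),t,p}(b)+o^\omega_{t,p}(b)\Bigr),\\
\text{where}\quad\psi^\omega_{\kappa,t,p}(b)=g^\omega_{\kappa,t,p}-\frac1{\sqrt m}\sum_{l\in\mathcal I_\kappa}b_lf_l^\omega.
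\end{gather*}
Its squared norm is $1/2+5/16$. Thus $\|\phi\|\le1$ everywhere.

\vskip4pt
\noindent{\bf Linear MDP:} An instance is specified by a \emph{bad wing} $\omega^\circ\in\{0,1\}$, an index $i^\circ\in\mathcal I$, two tables $\bar y^0,\bar y^1$, and \emph{keys} $u^\omega_{i,\sigma}\in\{\pm1\}^k$ for all $\omega$, $i$, and $\sigma\in\Sigma_i$. The \emph{good wing} is $\omega'=1-\omega^\circ$. Let $P_i^\omega$ be the uniform distribution on $\{(\omega,\sigma,u^\omega_{i,\sigma}):\sigma\in\Sigma_i\}$. At every step $h$, set
\begin{align*}
\mu_h&=(e_++w)\,\delta_{s_+}+(e_--w)\,\delta_{s_-}+e_*\,\mathrm{Unif}(\cJ)+\sum_{\omega,i}e_i^\omega P_i^\omega,\\
w&=\sqrt m\,f^{\omega^\circ}_{i^\circ}+\sum_{t,p}\bar y^{\omega^\circ}_{i^\circ,t,p}\,g^{\omega^\circ}_{\kappa(i^\circ),t,p}+\eta\sum_{t,p}o^{\omega'}_{t,p}(\bar y^{\omega'}_{\cdot,t,p}).
\end{align*}
The rewards are deterministic, with $\theta_1=\theta_2=0$ and $\theta_h=e_+$ for $h\ge3$.

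Thus $s_*$ leads to a uniform junction, $z_i^\omega$ leads to $P_i^\omega$, and quitting leads to $s_-$. The action $\omega$ at $x_i$ leads to $P_i^\omega$ with probability $\varepsilon$ and to $s_-$ otherwise. A move leads to $s_+$ with probability $1/2+\phi^\top w$, which we call its \emph{success probability}, and to $s_-$ otherwise. Since
\[
\psi^{\omega^\circ}_{\kappa,t,p}(b)^\top w=\ind\{\kappa=\kappa(i^\circ)\}\cdot(\bar y^{\omega^\circ}_{i^\circ,t,p}-b_{i^\circ}),
\]
we obtain three more facts about a move $(p,b)$ in a slot with index $t$.
\begin{enumerate}[(F1)]
\setcounter{enumi}{2}
\item In the bad wing, the success probability lies in $\{0,1/2,1\}$. It equals $1/2$ if $b_{i^\circ}=\bar y^{\omega^\circ}_{i^\circ,t,p}$.
\item In the bad wing, if $i^\circ$ is an endpoint of the slot and $b_{i^\circ}\ne\bar y^{\omega^\circ}_{i^\circ,t,p}$, the success probability is $0$.
\item In the good wing, the success probability lies within $\eta/4$ of $1/2$. It equals $1/2+\eta/4$ if and only if the move matches $\bar y^{\omega'}$.
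\end{enumerate}
In particular, all transitions are valid. Moreover, $\|w\|^2\le m+kT+1\le d/50+1$, so
\[
\|\,|\mu_h|(\cS)\|^2=3+6m+4\|w\|^2\le d,
\]
where the vectors and planes above are taken along coordinate axes. Hence every instance satisfies Definition \ref{def:linear}.

\subsection{Construction of the Dataset}\label{sec:data}

Let $N=\lceil nH^2/\varepsilon^2\rceil$. The experimenter proceeds in three phases.
\begin{enumerate}[(i)]
\item It starts $n$ trajectories from each probe state $z_i^\omega$ and quits at the second step. Let $R_i^\omega\subseteq\Sigma_i$ be the set of slots that these trajectories visit.
\item It forms two tables. In the good wing, $y^{\omega'}=\bar y^{\omega'}$. In the bad wing,
\begin{equation}\label{eq:table}
y^{\omega^\circ}_{j,t}=
\begin{cases}
\bar y^{\omega^\circ}_{i^\circ,t}\odot u^{\omega^\circ}_{i^\circ,\sigma}&\text{if }\sigma=(\{i^\circ,j\},t)\text{ belongs to }\Sigma_{i^\circ}\setminus R^{\omega^\circ}_{i^\circ},\\
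\bar y^{\omega^\circ}_{j,t}&\text{otherwise.}
\end{cases}
\end{equation}
\item It starts $N$ trajectories from each of $s_+$ and $s_-$, and $2k|\cJ|N$ trajectories from $s_*$. At a junction in wing $\omega$, it plays a uniformly random move that matches $y^\omega$, and quits if there is none.
\end{enumerate}
As $|\cJ|=6m^2T2^k$, this uses at most $d^7H^2/\varepsilon^2$ trajectories. The remaining ones start from $s_-$. Every transition is a fresh draw from the MDP, so the dataset is compliant.

Equation \eqref{eq:table} creates the spurious coverage. It leaves the blocks indexed by $i^\circ$ unchanged, so (F3) and (F4) also hold with $y^{\omega^\circ}$ in place of $\bar y^{\omega^\circ}$. It also makes $y^{\omega^\circ}$ block every junction in the support of $P^{\omega^\circ}_{i^\circ}$ whose slot lies outside $R^{\omega^\circ}_{i^\circ}$.

Draw $\omega^\circ$, $i^\circ$, $\bar y^0$, $\bar y^1$, and the keys independently and uniformly. Let $\PP$ be the joint law of the instance, the dataset, and the random seed of the algorithm. Let $\PP_0$ be the same law with $\eta$ replaced by $0$. Only the outcomes of the moves depend on $\eta$. Coupling them gives
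\begin{equation}\label{eq:tv}
\mathrm{TV}(\PP,\PP_0)\le K\eta=1/1000.
\end{equation}

\begin{lemma}[Indistinguishability]\label{lem:indep}
Under $\PP_0$, the triple $(\cD,y^0,y^1)$ is independent of $(\omega^\circ,i^\circ)$.
\end{lemma}

\begin{proof}
Condition on $(\omega^\circ,i^\circ)$. In phase (i), the slots are drawn uniformly, independently of the keys and of $\bar y^0,\bar y^1$. This phase reveals only the slots and the keys $u^\omega_{i,\sigma}$ with $\sigma\in R_i^\omega$. Its law does not depend on $(\omega^\circ,i^\circ)$.

Given phase (i), the other keys and $\bar y^0,\bar y^1$ remain independent and uniform. Each block that Equation \eqref{eq:table} overwrites is the product of an unchanged block and an unrevealed key, and different blocks use different keys. Hence $y^0$ and $y^1$ are conditionally independent and uniform.

By (F3), and by (F5) with $\eta=0$, every move played in phase (iii) has success probability $1/2$. The conditional law of the remaining data thus depends only on $(y^0,y^1)$.
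\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:finish}

We first show that the optimal trajectory from $x_{i^\circ}$ is well covered. Let $\cE$ be the event that
\begin{enumerate}[(a)]
\item no junction in the support of $P^{\omega'}_{i^\circ}$ is blocked by $y^{\omega'}$, and
\item at every junction of each wing $\omega$, every move that matches $y^\omega$ is logged at least $N$ times at step $2$.
\end{enumerate}

\begin{lemma}[Coverage of the Optimal Trajectory]\label{lem:cover}
We have $\PP(\cE)\ge1-2/1000$. On $\cE$, for every optimal policy,
\[
V_1^*(x_{i^\circ})=\varepsilon(H-2)\Bigl(\frac12+\frac\eta4\Bigr),\qquad U(x_{i^\circ})\le\frac{2\varepsilon}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
In the good wing, the keys are independent of the table. So (a) fails with probability at most $2mT2^{-k}\le1/1000$. Given the tables, each survey trajectory selects a given junction and matching move with probability at least $1/(k|\cJ|)$. By the Chernoff bound and a union bound, (b) fails with probability at most $k|\cJ|e^{-N/4}$. This is at most $1/1000$ for $d\ge d_0$, because $N\ge n\ge cd$.

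A trajectory from $x_{i^\circ}$ earns $H-2$ if it reaches $s_+$, and $0$ otherwise. On the support of $P^{\omega^\circ}_{i^\circ}$, every success probability is at most $1/2$ by (F3) and (F4). On the support of $P^{\omega'}_{i^\circ}$, the largest success probability is $1/2+\eta/4$, and exactly the matching moves attain it, by (a), (F1), and (F5). This gives $V_1^*(x_{i^\circ})$. It also shows that every optimal policy chooses the good wing and then a matching move.

If a feature $v$ is logged $q$ times at step $h$, then $\Lambda_h\succeq qvv^\top$, so $\|v\|_{\Lambda_h^{-1}}\le q^{-1/2}$. By the triangle inequality, the first step contributes at most $\varepsilon/\sqrt n+1/\sqrt N$ to $U(x_{i^\circ})$. Each later step uses $e_+$, $e_-$, or the feature of a matching move, and contributes at most $1/\sqrt N$. The sum is at most $\varepsilon/\sqrt n+H/\sqrt N\le2\varepsilon/\sqrt n$.
\end{proof}

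We next show that no Markov policy serves all instances. Let $\hat\pi=\texttt{Algo}(\cD)$ and $a_i^\omega=\hat\pi_1(\omega\,|\,x_i)$, so that $a_i^0+a_i^1=1$. For a slot $\sigma=(\{i,j\},t)$, consider the junction of $\sigma$ in wing $\omega$ that is blocked by $y^\omega$. Let $q^\omega_{i,\sigma}$ be the probability that $\hat\pi_2$ plays there a move $(p,b)$ with $b_i=y^\omega_{i,t,p}$. Since $\hat\pi$ is Markov, $q^\omega_{i,\sigma}$ and $q^\omega_{j,\sigma}$ refer to the same distribution over actions. So (F2) gives
\begin{equation}\label{eq:conflict}
q^\omega_{i,\sigma}+q^\omega_{j,\sigma}\le1.
\end{equation}
Define
\[
\Delta_i^\omega=\frac1{4mT}\sum_{\sigma\in\Sigma_i\setminus R_i^\omega}(1-q^\omega_{i,\sigma}),\qquad L_i^\omega=a_i^\omega\Delta_i^\omega\in[0,1/2].
\]
These quantities are functions of $(\cD,y^0,y^1)$ and the random seed.

\begin{lemma}[Conflict between Initial States]\label{lem:conflict}
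For every realization, we have $\frac1{6m}\sum_{\omega,i}L_i^\omega\ge\frac1{48}$.
\end{lemma}

\begin{proof}
By Equation \eqref{eq:conflict}, a slot $\sigma$ with endpoints $i$ and $j$ satisfies
\[
\sum_\omega\Bigl(a_i^\omega(1-q^\omega_{i,\sigma})+a_j^\omega(1-q^\omega_{j,\sigma})\Bigr)\ge\sum_\omega\min\{a_i^\omega,a_j^\omega\}=1-|a_i^0-a_j^0|.
\]
The pairwise distances of three numbers in $[0,1]$ sum to at most $2$. So the right-hand side sums to at least $1$ over the three pairs in any triple from $\mathcal I_1\times\mathcal I_2\times\mathcal I_3$. There are $m^3$ triples, each pair lies in $m$ of them, and each pair has $T$ slots. Therefore,
\[
\sum_{\omega,i}\sum_{\sigma\in\Sigma_i}a_i^\omega(1-q^\omega_{i,\sigma})\ge m^2T.
\]
The terms with $\sigma\in R_i^\omega$ contribute at most $n\sum_{\omega,i}a_i^\omega=3mn\le m^2T/2$. Removing them and dividing by $6m\cdot4mT$ proves the claim.
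\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $L=L^{\omega^\circ}_{i^\circ}$. Lemmas \ref{lem:indep} and \ref{lem:conflict} show that $L$ has mean at least $1/48$ under $\PP_0$. As $L\le1/2$, it follows that $\PP_0(L\ge1/96)\ge1/48$. By Equation \eqref{eq:tv} and Lemma \ref{lem:cover},
\begin{equation}\label{eq:prob}
\PP\bigl(\cE\cap\{L\ge1/96\}\bigr)\ge1/48-3/1000>1/100.
\end{equation}

Consider a junction in the support of $P^{\omega^\circ}_{i^\circ}$, with slot $\sigma$. If $\sigma\notin R^{\omega^\circ}_{i^\circ}$, the junction is blocked by $y^{\omega^\circ}$, and $\hat\pi$ succeeds there with probability $q^{\omega^\circ}_{i^\circ,\sigma}/2$ by (F3) and (F4). Otherwise it succeeds with probability at most $1/2$. Its success probability under $P^{\omega^\circ}_{i^\circ}$ is thus at most $1/2-\Delta^{\omega^\circ}_{i^\circ}$. In the good wing, it is at most $1/2+\eta/4$. On the event in Equation \eqref{eq:prob}, Lemma \ref{lem:cover} now yields
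\[
\sub(\hat\pi;x_{i^\circ})\ge\varepsilon(H-2)L\ge\frac{\varepsilon H}{300},\qquad
U(x_{i^\circ})\le\frac{2\varepsilon}{\sqrt n}\le C\varepsilon\sqrt{\frac{\log d}{d\ell}}.
\]
Equation \eqref{eq:prob} is an average over finitely many instances, so it holds for at least one of them. This proves the first claim with $x=x_{i^\circ}$.

For the second claim, replace $d/100$ by $\sqrt d/10$ in the definition of $m$. The argument is unchanged, with $n\ge cd\min\{\sqrt d,\log A\}/\log d$. In addition, $\sum_x\|\mu_h(x)\|\le3+6m+2\|w\|\le\sqrt d$ for $d\ge d_0$.
\end{proof}

\appendix

\section{Proofs of Minimax Optimality}

\subsection{Proof of Proposition \ref{prop:blind}}\label{app:blind}

The experimenter in Section \ref{sec:data} uses the instance only to form $y^0$ and $y^1$. We let the rewards in phase (i) disclose these tables and nothing else, using the additive form of secret sharing \citep{shamir1979}. Tables form a group under $\odot$, and all products below are taken in this group.

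Let $Q=6000mn^2$. A \emph{ticket} of $z_i^\omega$ is an element of $\Sigma_i\times[Q]$. For a set $B$ of $n$ tickets of $z_{i^\circ}^\omega$, let $y^\omega(B)$ be the table that phase (ii) forms in wing $\omega$ when $R^\omega_{i^\circ}$ is the set of slots in $B$. We add the following variables to the instance, with independent draws.
\begin{itemize}
\item For each $\omega$, draw tables $(\rho_i^\omega)_{i\in\mathcal I}$ uniformly subject to their product being the identity.
\item For each $z_i^\omega$ and each set $B$ of $n$ of its tickets, draw tables $(v_{\alpha,B})_{\alpha\in B}$, called \emph{shares}. They are uniform subject to their product being $\rho_i^\omega$ if $i\ne i^\circ$, and $\rho_i^\omega\odot y^\omega(B)$ if $i=i^\circ$.
\end{itemize}
At $z_i^\omega$ in the first step, the MDP draws a uniform ticket $\alpha=(\sigma,\nu)$ and moves to $(\omega,\sigma,u^\omega_{i,\sigma})$. It pays $1/2\pm\chi$ with a fair sign, where $\chi\in(0,1/2)$ is a fixed injective encoding of $\alpha$ and $(v_{\alpha,B})_{B\ni\alpha}$. All other first rewards equal $1/2$. The transitions are unchanged, and the mean reward is linear with $\theta_1=\mu_1(\cS)/2$. Every value at step $1$ increases by $1/2$, so no suboptimality changes.

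Let $\mathcal G$ be the event that the $n$ tickets drawn at each probe state are distinct. It is independent of the instance and has probability at least $1-6mn^2/Q=0.999$. On $\mathcal G$, these tickets form a set $B_i^\omega$ whose shares are all observed. The product of the shares of $B_i^\omega$ over all $i$ is $y^\omega$. The experimenter computes this product and runs phase (iii). Off $\mathcal G$, it uses fixed tables. This logging algorithm is the same for all instances.

Condition on the variables of the original instance and on tickets satisfying $\mathcal G$. For every set $B\ne B_i^\omega$, at least one share is unobserved, so its observed shares are uniform and independent of everything else observed. Because of the masks $\rho_i^\omega$, the $3mn$ shares of the sets $B_i^\omega$ in wing $\omega$ are uniform subject only to their product being $y^\omega$. The conditional law of the rewards therefore depends only on the tickets and on $(y^0,y^1)$.

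Consequently, the proof of Lemma \ref{lem:indep}, with tickets in place of slots, applies conditionally on $\mathcal G$. The same is true of Equation \eqref{eq:tv} and Lemmas \ref{lem:cover} and \ref{lem:conflict}. The probability in Equation \eqref{eq:prob} is then at least $0.999\cdot(1/48-3/1000)>1/100$, and the rest of the proof is unchanged. \qed

\subsection{Proof of Corollary \ref{cor:minimax}}\label{app:cor}

By Equation \eqref{eq:Umin}, the ratio $\sub/U$ never exceeds $H\sqrt{d(K+1)}$. The upper bounds thus follow from Theorem \ref{thm:upper} and Proposition \ref{prop:memory} with $\xi=1/(K+1)$. For $A\ge d$, the lower bound on $\mathfrak R_{\rm Markov}$ follows from Theorem \ref{thm:lower} with $\varepsilon=1$. For $A<d$, we have $\ell\le\log d$. Since $\mathfrak R_{\rm Markov}\ge\mathfrak R_{\rm memory}$, it remains to prove $\mathfrak R_{\rm memory}\ge cH\sqrt d$.

Take states $x,s_+,s_-$, actions $a\in\{\pm1\}$, and an unknown sign $\nu$. For orthonormal $e_0,e_+,e_-$, set
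\[
\phi(s_\pm)=e_\pm,\qquad\phi(x,a)=\frac{e_++e_-}2+\frac{2a}{\sqrt d}e_0,\qquad\mu_h(s_\pm)=e_\pm\pm\frac{\nu\sqrt d}4e_0,
\]
with $\theta_1=0$ and $\theta_h=e_+$ for $h\ge2$. For $d\ge16$, this is a linear MDP in which the action $\nu$ leads from $x$ to $s_+$ and the other action leads to $s_-$. Start at least $\lfloor K/2\rfloor$ trajectories from each of $s_+$ and $s_-$, and none from $x$. The data do not depend on $\nu$, so the expected suboptimality at $x$ is at least $(H-1)/2$ for one of the signs. Meanwhile, $U(x)\le2/\sqrt d+H/\sqrt{\lfloor K/2\rfloor}\le3/\sqrt d$. \qed

\section{Proofs of the Upper Bounds}

Let $G=d\log(1+K)$, so that $\log\det\Lambda_h\le G$. For a bounded function $F$ of the reward and the next state, define
\[
S_h(F)=\sum_{\tau=1}^K\phi_h^\tau\Bigl(F(r_h^\tau,x_{h+1}^\tau)-\EE\bigl[F(r_h,s_{h+1})\,\big|\,s_h=x_h^\tau,a_h=a_h^\tau\bigr]\Bigr).
\]
We have $\hat w_h(V)-w_h(V)=\Lambda_h^{-1}(S_h(r+V)-w_h(V))$. Also, $\|\sum_\tau z_\tau\phi_h^\tau\|_{\Lambda_h^{-1}}\le\|z\|$ for all $z\in\RR^K$. With Equation \eqref{eq:weights}, these give
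\begin{equation}\label{eq:basic}
\|\hat w_h(V)-w_h(V)\|_{\Lambda_h}\le\|S_h(r+V)\|_{\Lambda_h^{-1}}+2H\sqrt d,\qquad
\|S_h(F)\|_{\Lambda_h^{-1}}\le2\sqrt K\|F\|_\infty.
\end{equation}

\begin{lemma}[Concentration for Mixtures]\label{lem:pac}
Fix $h$, a jointly measurable family $\{F_z\}$ with values in $[-b,b]$, and a distribution $\gamma$ of the index $z$. With probability at least $1-\delta$, every distribution $\rho$ satisfies
\[
\bigl\|S_h(\EE_{z\sim\rho}F_z)\bigr\|^2_{\Lambda_h^{-1}}\le b^2\bigl(2\KL(\rho\,\|\,\gamma)+G+2\log(1/\delta)\bigr).
\]
\end{lemma}

\begin{proof}
Fix $z$ and $v\in\RR^d$. By compliance and Hoeffding's lemma, $\exp(v^\top S_h(F_z)/b-\sum_\tau(v^\top\phi_h^\tau)^2/2)$ has expectation at most $1$. Integrating over $v\sim N(0,I)$ gives
\[
\EE\bigl[(\det\Lambda_h)^{-1/2}e^{X_z}\bigr]\le1,\qquad\text{where}\quad X_z=\|S_h(F_z)\|^2_{\Lambda_h^{-1}}/(2b^2).
\]
By Fubini's theorem and Markov's inequality, $\EE_{z\sim\gamma}e^{X_z}\le e^{G/2}/\delta$ with probability at least $1-\delta$. On this event, the Donsker--Varadhan inequality gives $\EE_{z\sim\rho}X_z\le\KL(\rho\,\|\,\gamma)+G/2+\log(1/\delta)$ for every $\rho$. The claim follows from the linearity of $S_h$ and Jensen's inequality.
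\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Call $(w,\Lambda)$ \emph{regular} if $\Lambda\succeq I$, $\log\det\Lambda\le G$, $\|w\|\le\beta$, and $\phi^\top w\le H+\Gamma/2$ on $\cS\times\cA$, where $\Gamma=\beta\|\phi\|_{\Lambda^{-1}}$. Fix a step $h$. For a regular pair, write
\[
Q=\phi^\top w-\Gamma,\qquad V=\max_a\clip_{[0,H-h]}Q(\cdot,a).
\]

\noindent{\bf Step (i): Random Approximation.} Let $\rho$ be the law of independent vectors $u_l\sim N(w,\beta^2\Lambda^{-1})$ and $v_l\sim N(0,\beta^2\Lambda^{-1})$, $l\ge1$. Let $\gamma$ be the law under which they are all independent $N(0,\beta^2I)$. By the formula for the divergence between Gaussians and regularity, each pair $(u_l,v_l)$ contributes at most $G+1$ to $\KL(\rho\,\|\,\gamma)$.

Set $J=\lceil\log_2K\rceil$, $\delta_0=1/(4K(J+1))$, and $n_j=4^jn_0$, with $n_0$ chosen below. For $0\le j\le J$, define
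\[
Q_j=\frac1{n_j}\sum_{l=1}^{n_j}\Bigl(\phi^\top u_l-\sqrt{\pi/2}\,|\phi^\top v_l|\Bigr),\qquad V_j=\max_a\clip_{[0,H-h]}Q_j(\cdot,a).
\]
Under $\rho$, we have $Q_j-Q=\Gamma\cdot Z_j(\psi)$, where $\psi$ is the unit vector in the direction of $\Lambda^{-1/2}\phi$ and
\[
Z_j(\psi)=\frac1{n_j}\sum_{l=1}^{n_j}\Bigl(\psi^\top g_l-\sqrt{\pi/2}\,|\psi^\top g_l'|+1\Bigr)
\]
for independent standard Gaussian vectors $g_l,g_l'$.

Fix a state $x$. Its actions give at most $A$ unit vectors $\psi$. Each $Z_j(\psi)$ is centered and $(2/\sqrt{n_j})$-Lipschitz in the Gaussian vectors, so $\EE\max_\psi|Z_j(\psi)|\le C\sqrt{\log A/n_j}$. Symmetrization and contraction over the whole unit sphere bound the same expectation by $C\sqrt{d/n_j}$. By Gaussian concentration, for $n_0=\lceil C(\ell+\log(1/\delta_0))\rceil$, we have $\max_\psi|Z_j(\psi)|\le2^{-j}/4$ with probability at least $1-\delta_0$.

On this event, an action with $\Gamma\le4H$ satisfies $|Q_j-Q|\le2^{-j}H$. An action with $\Gamma>4H$ satisfies $\max\{Q,Q_j\}\le H-\Gamma/4<0$ by regularity, so both values are clipped to zero. Hence, for every $x$,
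\begin{equation}\label{eq:approx}
\rho\bigl(|V_j(x)-V(x)|>2^{-j}H\bigr)\le\delta_0.
\end{equation}

\noindent{\bf Step (ii): Chaining.} Let $b_j=3H2^{-j}$, $F_0=V_0$, and $F_j=\clip_{[-b_j,b_j]}(V_j-V_{j-1})$ for $j\ge1$. The function $F_j$ is determined by the first $n_j$ pairs $(u_l,v_l)$, without reference to $(w,\Lambda)$. Fix $x$. By Equation \eqref{eq:approx}, with probability at least $1-(J+1)\delta_0$, no difference is clipped at $x$, and $\sum_jF_j(x)=V_J(x)$ lies within $2^{-J}H$ of $V(x)$. In any case, $|\sum_jF_j(x)-V(x)|\le4H$. Taking expectations separately at each $x$ gives
\[
\Bigl\|V-\sum_{j=0}^J\EE_\rho F_j\Bigr\|_\infty\le2^{-J}H+4H(J+1)\delta_0\le\frac{2H}K.
\]

Apply Lemma \ref{lem:pac} with $\delta=\xi/(H(J+2))$ to the reward and to each family $F_j$, at every step $h$. Bound the remainder by Equation \eqref{eq:basic}. With probability at least $1-\xi$, all steps and all regular pairs satisfy
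\begin{align*}
\|S_h(r+V)\|_{\Lambda_h^{-1}}
&\le\sqrt{G+2\log(1/\delta)}+\sum_{j=0}^Jb_j\sqrt{2n_j(G+1)+G+2\log(1/\delta)}+4H\\
&\le C'H\zeta^2\sqrt{d\ell}.
\end{align*}
The last step uses $b_j\sqrt{n_j}=3H\sqrt{n_0}$, $n_0=O(\ell\zeta)$, $G+1=O(d\zeta)$, and $J+1=O(\zeta)$. The absolute constant $C'$ does not depend on $\beta$. If the constant in $\beta$ is large enough, then $2H\sqrt d\le\beta/4$, and Equation \eqref{eq:basic} gives
\begin{equation}\label{eq:conf}
\|\hat w_h(V)-w_h(V)\|_{\Lambda_h}\le\beta/2
\end{equation}
for every such $V$, and also for $V=0$.

\vskip4pt
\noindent{\bf Step (iii): Backward Induction.} Suppose Equation \eqref{eq:conf} holds at step $h$ for $V=\hat V_{h+1}$, as it does for $h=H$. Write $\hat w_h=\hat w_h(\hat V_{h+1})$. Then
\[
\|\hat w_h\|\le2H\sqrt d+\beta/2\le\beta,\qquad|\phi^\top\hat w_h-\BB_h\hat V_{h+1}|\le(\beta/2)\|\phi\|_{\Lambda_h^{-1}}.
\]
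Since $\BB_h\hat V_{h+1}\le H$, the pair $(\hat w_h,\Lambda_h)$ is regular. By Equation \eqref{eq:pevi}, Equation \eqref{eq:conf} then holds at step $h-1$ for $V=\hat V_h$.

We conclude that $|\phi^\top\hat w_h-\BB_h\hat V_{h+1}|\le\Gamma_h:=\beta\|\phi\|_{\Lambda_h^{-1}}$ on $\cS\times\cA$ for all $h$. Theorem 4.2 of \citet{jin2021} states that, on this event, $\sub(\hat\pi;x)\le2\sum_h\EE_{\pi^*}[\Gamma_h(s_h,a_h)\,|\,s_1=x]$ for all $x$. This is the claim. \qed

\subsection{Proof of Proposition \ref{prop:memory}}\label{app:memory}

We follow \citet{zanette2021}. Let $T_0=\lceil H^2(K+1)\log A\rceil$ and $\alpha=H^{-1}\sqrt{8\log A/T_0}$. Let $W$ be the set of $w$ with $\|w\|\le2H\sqrt d$ and $0\le\phi^\top w\le H$ everywhere. Let $\pi_u(a\,|\,s)\propto\exp(\phi(s,a)^\top u)$, and let $\cV$ consist of the functions
\[
s\mapsto\sum_a\pi_u(a\,|\,s)\,\phi(s,a)^\top w,\qquad w\in W,\quad\|u\|\le2\alpha T_0H\sqrt d.
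\]
In the supremum norm, these functions are $2H$-Lipschitz in $u$ and $1$-Lipschitz in $w$. So $\cV$ has a $(1/K)$-net of log-cardinality $O(d\zeta')$. Apply Lemma \ref{lem:pac} at each step with $\gamma$ uniform on the net, and use Equation \eqref{eq:basic}. With probability at least $1-\xi$,
\[
\|\hat w_h(V)-w_h(V)\|_{\Lambda_h}\le\beta':=CH\sqrt{d\zeta'}\qquad\text{for all }h\in[H]\text{ and }V\in\cV.
\]
We work on this event and fix $x$. For $t=1,\dots,T_0$, let $\pi_h^t=\pi_u$ with $u=\alpha\sum_{t'<t}w_h^{t'}$. Choose $(w_h^t)_{h\in[H]}\in W^H$ to minimize $V_1^t(x)$ subject to $\|w_h^t-\hat w_h(V_{h+1}^t)\|_{\Lambda_h}\le\beta'$ for all $h$. Here $Q_h^t=\phi^\top w_h^t$, $V_h^t(s)=\langle Q_h^t(s,\cdot),\pi_h^t(\cdot\,|\,s)\rangle$, and $V_{H+1}^t=0$.

The weights of the true action-value functions of $\pi^t$ are feasible, so $V_1^t(x)\le V_1^{\pi^t}(x)$. Also, $|\BB_hV_{h+1}^t-Q_h^t|\le2\beta'\|\phi\|_{\Lambda_h^{-1}}$. Telescoping along the trajectory of $\pi^*$ gives
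\[
V_1^*(x)-V_1^t(x)\le2\beta'U(x)+\sum_{h=1}^H\EE_{\pi^*}\bigl[\langle Q_h^t(s_h,\cdot),\pi_h^*(\cdot\,|\,s_h)-\pi_h^t(\cdot\,|\,s_h)\rangle\,\big|\,s_1=x\bigr].
\]
At each state and step, the regret of exponential weights is at most $H\sqrt{T_0\log A/2}$. The average over $t$ of the last sum is therefore at most $H/\sqrt{K+1}$, which is at most $H\sqrt d\,U(x)$ by Equation \eqref{eq:Umin}. Let $\hat\pi^x=\pi^t$ for the index $t$ that maximizes $V_1^t(x)$. Then $\sub(\hat\pi^x;x)\le(2\beta'+H\sqrt d)\,U(x)$. \qed

\end{document}
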